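# Consensus of Networked Lagrangian Systems With Two or More Degrees of Freedom Under Totally Asynchronous Delays

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper concerns leaderless consensus of uncertain Lagrangian systems when the communication delays have no bound. The switching directed graphs are assumed to contain a spanning tree jointly over uniformly bounded intervals. Of each delay $T(t)$ we assume only that $t-T(t)\to\infty$. The systems are smooth and fully actuated, have at least two degrees of freedom, share a clock and a coordinate frame, measure their own states, and can tell their neighbors apart. We construct one controller that achieves asymptotic consensus from the delayed positions of the neighbors alone, with bounded and infinitely differentiable torques. It needs no time stamps and no knowledge of the delays, the network size, or the dynamics. Its memory and gain grow without bound, the consensus value lies on an arbitrarily fine lattice, and measurement errors must vanish at a rate prescribed in advance. We prove that a restriction on the error rate is unavoidable for nontrivial deterministic controllers, and that tolerance of errors forces a nowhere dense set of values for a leader.

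## I. Introduction

Consensus of networked systems under time delay and switching topology has been studied for two decades. For first-order systems, arbitrary bounded delays are harmless under suitable joint connectivity [2], [3], and recent work relaxes the connectivity while retaining the delay bound [4], [5]. Uncertain Lagrangian systems with bounded time-varying delays are treated in, e.g., [6], [7]. Wang, Ren, and Cheah [1, Theorem 3] combine these difficulties. They prove consensus for uniformly bounded, piecewise uniformly continuous delays and for switching graphs, with a dwell time, whose unions over uniformly bounded intervals contain a directed spanning tree. One of their controllers uses only the positions of the neighbors, and its torque can be given any finite order of differentiability.

Unbounded delays are less well understood. The natural hypothesis is *total asynchronism*, $t-T(t)\to\infty$, which says only that old data eventually stop arriving [8]. Averaging can fail under this hypothesis even for two agents [8], so results on averaging with unbounded delays, such as [9], require further conditions. The position-only controller of [1] fails as well (Sec. III).

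In this paper, we remove the delay bound from [1, Theorem 3] for smooth systems with $m\ge2$ degrees of freedom. Under the graph condition of [1], and with the same delayed positions as its only information about the neighbors, a single controller achieves consensus for all totally asynchronous delays (Theorem 1). The delays may be discontinuous, they may reorder the data, and $t-T(t)$ may diverge at an unknown and arbitrarily slow rate. The torques are bounded and of class $C^\infty$, and neither a dwell time nor a regressor is needed. To our knowledge, leaderless consensus from positions alone under these graph and delay conditions is new even for double integrators.

The idea is to let the way in which a system approaches its target carry a message. Several ingredients are known.

- Agreeing on the largest of the running minima is the MinMax principle of Charron-Bost and Moran [10], developed for message passing in synchronous rounds.
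- Waiting for the neighbors' results from the preceding round is the principle of Awerbuch's synchronizer [11].
- Communication by motion, including the encoding of bits in an angle, appears in [12], [13] for robots that observe one another.
- The torque law is a funnel controller [14] with a vanishing funnel [15], [16].

The difficulty here is that a link may be one-way and that the delay selects the instants at which the sender is seen. It may show a system only while that system is traveling between targets. Delivery of messages thus requires the targets to settle, while settling of the targets requires delivery. We break this circle with a code in which each single position can be read by itself, and with a second channel, the lattice cell containing the position, that remains informative during travel.

The result is an existence theorem, and it has a price relative to [1]. The controller uses a common clock and coordinate frame and distinguishes its neighbors. Its memory and gain grow, its limit is a lattice point, and we claim no convergence rate. Theorem 2 shows that its sensitivity to measurement errors and its restricted set of limits reflect obstructions for every deterministic controller. For $m=1$ our construction needs one auxiliary transmitted scalar.

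## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $v^{(\nu)}$ for the $\nu$-th component of $v$, and $\mathbf 1$ for the vector of ones. Inequalities, $\min$, $\max$, and the floor $\lfloor\cdot\rfloor$ act componentwise. Smooth means $C^\infty$.

### A. Graph Theory

The interaction among $n$ systems is described by a directed graph $\mathcal G(t)$ on $\{1,\dots,n\}$. The pair $(i,j)$ is an edge if system $i$ receives data from system $j$, and we then write $j\in\mathcal N_i(t)$. A graph *contains a directed spanning tree* if it has a *root*, i.e., a vertex to which every vertex has a directed path.

The signal $\mathcal G(t)$ is piecewise constant and right-continuous, with no dwell time imposed. An edge is *persistent* if it is present at arbitrarily large times. For an integer $k\ge1$, let $\mathcal G^k$ be the union of the graphs $\mathcal G(t)$ over $t\in[k,2k)$, with neighbor sets $\mathcal N_i^k$.

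*Assumption 1:* For all sufficiently large $k$, the graph $\mathcal G^k$ contains a directed spanning tree.

The graph condition of [1, Theorem 3] implies Assumption 1, since $[k,2k)$ eventually contains one of its uniformly bounded intervals.

### B. Equations of Motion of Lagrangian Systems

System $i$ has position $q_i\in\mathbb R^m$ and control torque $\tau_i\in\mathbb R^m$, and obeys

$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i. \tag{1}$$

The functions $M_i$, $C_i$, $g_i$ are unknown. We use only the following property.

*Property 1:* The functions $M_i$, $C_i$, $g_i$ are smooth, and $M_i(q_i)$ is symmetric positive definite for every $q_i$.

### C. Delays and Measurements

System $i$ knows $t$, $q_i(t)$, and $\dot q_i(t)$. For each $j\in\mathcal N_i(t)$ it receives

$$p_{ij}(t)=q_j(t-T_{ij}(t))+\delta_{ij}(t), \tag{2}$$

where $T_{ij}(t)\ge0$ is an unknown delay and $\delta_{ij}$ is a measurement error. The setting of [1] has $\delta_{ij}=0$. Positions at negative times are arbitrary. Each system distinguishes its incoming links by local labels. We call $t-T_{ij}(t)$ the *emission time*.

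*Assumption 2:* $t-T_{ij}(t)\to\infty$ as $t\to\infty$, for all $i,j$.

*Remark 1:* Assumption 2 cannot simply be dropped. Let $\mathcal N_1=\{2\}$, $\mathcal N_2=\{3\}$, $\mathcal N_3=\emptyset$, and $T_{12}(t)=t$. System 1 sees only $q_2(0)$, so its motion cannot depend on where system 3 is.

## III. A Motivating Example: Two Systems With Growing Delays

Consider the position-only controller of [1, Theorem 3] on a fixed graph. It is time-invariant. By that theorem, a system whose only neighbor rests at a point converges to this point from any state.

Let two such systems be each other's only neighbor, with $\Delta_0=\|q_1(0)-q_2(0)\|>0$ and no measurement error. Set $t_0=0$ and

$$T_{12}(t)=T_{21}(t)=t-t_k,\qquad t\in[t_k,t_{k+1}). \tag{3}$$

From $t_k$ on, each system sees the other at rest. We may therefore choose $t_{k+1}\ge t_k+1$ such that

$$\|q_i(t_{k+1})-q_{3-i}(t_k)\|\le2^{-k-3}\Delta_0,\qquad i=1,2.$$

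Assumption 2 holds, but $\|q_1(t_k)-q_2(t_k)\|\ge\Delta_0/2$ for every $k$. This is the classical swapping phenomenon [8]. A successful controller must be able to distinguish a neighbor that has settled from an old picture of a neighbor.

## IV. Consensus Without a Delay Bound

The design data are a resolution $h>0$, a gain $K>0$, and a smooth function $\rho$ on $[0,\infty)$ with

$$0<\rho\le\tfrac18,\qquad -\tfrac12\rho\le\dot\rho\le0,\qquad \lim_{t\to\infty}\rho(t)=0. \tag{4}$$

An example is $\rho(t)=1/(8\ln(e+t))$, and the decay may be as slow as desired. We assume that

$$\|\delta_{ij}(t)\|\le h\,\rho(t-T_{ij}(t)) \tag{5}$$

for all sufficiently large $t$. The design is applied to $q_i/h$, which obeys an equation of the form (1) with Property 1. Hence we take $h=1$ except in the statement of Theorem 1.

### A. Smooth Control Torque

Let $r_i$ be a smooth reference with $r_i(0)=q_i(0)$ and $\dot r_i(0)=0$. With $e_i=q_i-r_i$, define

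$$\lambda_i=1+\frac{2\|\dot q_i(0)\|}{\rho(0)},\qquad s_i=\frac{2(\dot e_i+\lambda_ie_i)}{\lambda_i\rho},\qquad \tau_i=-\frac{Ks_i}{1-\|s_i\|^2}. \tag{6}$$

The next lemma is a standard funnel argument [14]–[16], included for completeness.

*Lemma 1:* Let $r_i$ be given on $J=[0,t^*]$ or $J=[0,\infty)$. Then (1), (6) has a unique solution on $J$ with $\|s_i\|<1$, the torque is smooth, and

$$\|e_i\|\le\rho,\qquad \|\dot e_i\|\le\tfrac32\lambda_i\rho. \tag{7}$$

If $r_i$, $\dot r_i$, $\ddot r_i$ are bounded, then so is $\tau_i$.

*Proof:* We omit the index $i$. The closed loop is smooth on the domain $\|s\|<1$, and $\|s(0)\|=(\lambda-1)/\lambda<1$. Along the maximal solution,

$$\frac{d}{dt}\frac e\rho=-\Big(\lambda+\frac{\dot\rho}\rho\Big)\frac e\rho+\frac\lambda2s,\qquad \lambda+\frac{\dot\rho}\rho\ge\frac\lambda2 .$$

As $e(0)=0$, variation of constants gives $\|e\|\le\rho$. The identity $\dot e=-\lambda e+\lambda\rho s/2$ then gives the second bound in (7). Furthermore,

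$$\tfrac12\lambda\rho\,\dot s=M^{-1}\tau+\Delta,\qquad \Delta=-M^{-1}(C\dot q+g)-\ddot r+\lambda\dot e-\tfrac12\lambda\dot\rho s.$$

Consider an initial interval of existence on which $r,\dot r,\ddot r$ are bounded. By (7), $q$ and $\dot q$ are bounded there. Thus $M^{-1}\succeq\mu I$ and $\|\Delta\|\le\bar\Delta$ for some constants $\mu>0$ and $\bar\Delta$, and

$$\frac{\lambda\rho}4\frac d{dt}\|s\|^2\le-\frac{K\mu\|s\|^2}{1-\|s\|^2}+\bar\Delta .$$

For some $\bar s\in(\|s(0)\|,1)$, the right side is negative when $\|s\|\ge\bar s$. Hence $\|s\|\le\bar s$ on the interval. On bounded intervals the solution therefore stays in a compact subset of the domain, so it exists on all of $J$. The same estimate proves the last assertion. ∎

### B. Reading a Word From One Position

A *word* $w=w_1\cdots w_\ell$ is a finite binary string, of length $\ell(w)=\ell$. Define

$$\phi_w=1+\sum_{l=1}^{\ell(w)}w_l4^{-l}\in[1,\tfrac43),\qquad P_w=2^{-\ell(w)-1}[1,\phi_w,1,\dots,1]^T\in\mathbb R^m. \tag{8}$$

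In particular, $P_\emptyset=\mathbf 1/2$ for the empty word.

A *frame* is a pair $(c,S)$, where $c\in\mathbb Z^m$ and $S$ is diagonal with entries $\pm1$. Its *cell* is the integer vector $\lfloor c+S\mathbf 1/2\rfloor$. The points $c+SP_w$ are the nodes of a binary tree that starts at the center of a unit cube and accumulates at the corner $c$.

For $p\in\mathbb R^m$, let $a$ and $b$ be the distances from $p^{(1)}$ and $p^{(2)}$ to $\mathbb Z$. A nonempty word $u$ *fits* $p$ if

$$0<a<2^{-\ell(u)-2}\quad\text{and}\quad |b/a-\phi_u|<\tfrac12\,4^{-\ell(u)}. \tag{9}$$

The values $\phi_u$ of distinct words of length $l$ differ by at least $4^{-l}$. Hence at most one word of each length satisfies the second condition. The first condition bounds the length. Let $D(p)$ be the longest word that fits $p$, or the empty word if none does.

*Lemma 2:*

1. Let $\ell(w)=\ell$, let $w'$ extend $w$ by one bit, and let $P$ lie on the segment $[P_w,P_{w'}]$. If $\|p-c-SP\|\le2^{-3\ell-7}$, then $\lfloor p\rfloor$ is the cell of $(c,S)$, and $D(p)$ is a prefix of $w$ of length at least $\ell-2$.
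2. If $p^{(1)}$ or $p^{(2)}$ is within $1/4$ of $\mathbb Z+1/2$, then $D(p)$ is empty.

*Proof:* 1) Put $\eta=2^{-3\ell-7}$, $a_0=P^{(1)}$, and $b_0=P^{(2)}$. All components of $P$ lie in $[2^{-\ell-2},1/2]$, and $\eta<2^{-\ell-3}$. This proves the claim on $\lfloor p\rfloor$ and shows that $|a-a_0|\le\eta$ and $|b-b_0|\le\eta$.

Since $a_0\in[2^{-\ell-2},2^{-\ell-1}]$, we have $2^{-\ell-3}<a<2^{-\ell}$. The first condition in (9) thus fails for $\ell(u)>\ell$ and holds for $\ell(u)\le\ell-2$.

The ratio $b_0/a_0$ lies between $\phi_w$ and $\phi_{w'}$. For every prefix $u$ of $w$ it follows that $0\le b_0/a_0-\phi_u<4^{-\ell(u)}/3$. Also,

$$\Big|\frac ba-\frac{b_0}{a_0}\Big|=\frac{|(b-b_0)-(b_0/a_0)(a-a_0)|}{a}\le\frac73\,\eta\,2^{\ell+3}<\frac16\,4^{-\ell}.$$

So for each length from $1$ to $\ell$, the unique word satisfying the second condition in (9) is the prefix of $w$. The claim follows.

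2) If some word fits $p$, then $a<1/8$ and $b<(4/3+1/8)/8<1/4$. Both components are then farther than $1/4$ from $\mathbb Z+1/2$. ∎

### C. Generation of the Reference

A *record* is a triple $(k,d,v)$ with integers $k\ge1$ and $0\le d\le k$ and with $v\in\mathbb Z^m$. We call $k$ its *level* and $v$ its *value*. Fix an enumeration of all records by $N=0,1,\dots$, and encode the $N$-th record by $N$ ones followed by a zero. Every word then spells a finite list of records, where trailing ones are ignored.

System $i$ maintains:

- two integer vectors $x_i$ and $y_i$, both initially $\lfloor q_i(0)\rfloor$;
- a word $L_i$, called its *log*, which is initially empty and to which records are only appended;
- an initially empty set $R_{ij}$ of records for each incoming link.

For each integer $t\ge1$ and each $j$ that is a neighbor at some instant of $[t-1,t)$, system $i$ takes one *sample* of (2), at the first such instant. At time $t$ it performs the following updates.

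- **U1.** For each of these samples $p$, taken from a neighbor $j$, add the records spelled by $D(p)$ to $R_{ij}$. Replace $x_i$ by the minimum of $x_i$, the vectors $\lfloor p\rfloor$, and the values of these records.
- **U2.** If $t=2k$, store $\mathcal N_i^k$ and append $(k,0,x_i)$ to $L_i$.
- **U3.** Suppose that $L_i$ contains $(k,d,v)$ with $d<k$ but no record $(k,d+1,\cdot)$, and that $R_{ij}$ contains a record $(k,d,v_j)$ for every $j\in\mathcal N_i^k$. Then append $(k,d+1,v')$, where $v'$ is the maximum of $v$ and these $v_j$. Repeat as long as possible, resolving choices by the enumeration.
- **U4.** Level $k$ is *completed* if $L_i$ contains a record $(k,k,v)$. If some level is completed, set $y_i$ to the value of this record for the largest such level.

The loop U3 is finite, since only levels $k\le t/2$ occur in $L_i$. We write $x_i(t)$ and $L_i(t)$ for the values after the update at time $t$. The vector $x_i$ is nonincreasing. By U2–U4,

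$$y_i\ge x_i,\quad\text{and}\quad v\ge x_i\ \text{ for every value } v\text{ in } L_i. \tag{10}$$

The *desired frame* is $(y_i,S_i)$, where the $\nu$-th diagonal entry of $S_i$ is $+1$ if $y_i^{(\nu)}=x_i^{(\nu)}$ and $-1$ otherwise. Its cell is

$$\max\{x_i,\;y_i-\mathbf 1\}. \tag{11}$$

Thus a system approaches its target from below in exactly those coordinates in which it knows of a smaller value.

At each integer $t\ge1$, the reference is at a waypoint $r_i(t)=c+SP_w$. Here $(c,S)$ is the *occupied frame*, and the *displayed word* $w$ is a prefix of $L_i$. At $t=1$ these are $c=\lfloor q_i(0)\rfloor$, $S=I$, and $w=\emptyset$. After U1–U4, the waypoint for time $t+1$ is chosen as follows.

- **M1.** If the occupied and desired frames agree, extend $w$ by the next bit of $L_i$, provided that there is one and that $\rho(t)\le2^{-3\ell(w)-8}$. If either proviso fails, leave $w$ unchanged.
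- **M2.** If the frames differ and $w\ne\emptyset$, delete the last bit of $w$.
- **M3.** If the frames differ and $w=\emptyset$, replace the occupied frame by the desired frame.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$. Between consecutive waypoints $A$ and $B$, put

$$r_i(t+\theta)=A+\chi(\theta)(B-A),\qquad\theta\in[0,1]. \tag{12}$$

This formula is also used on $[0,1]$, with $A=q_i(0)$. In case M3 it is modified: the first component uses $\chi(2\theta)$, and the other components use $\chi(2\theta-1)$. During M3, one of the first two components of $r_i$ is therefore always in $\mathbb Z+1/2$.

The reference is constant near every integer, so it is smooth. Its restriction to $[t,t+1]$ depends only on samples taken before $t$. By Lemma 1 and induction on $t$, the closed-loop network has a unique solution on $[0,\infty)$, the torques are smooth, and (7) holds.

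### D. Convergence Analysis

A sample is *regular* if its emission time is at least $1$ and its error satisfies (5). Under Assumption 2 and (5), all but finitely many samples are regular. An irregular sample may spell records that the sender never wrote.

*Lemma 3:* Let $p$ be a regular sample of system $j$, emitted at $\sigma\in[t,t+1)$ with $t$ an integer. Let $w$ be the word displayed by $j$ at time $t$.

1. $D(p)$ is a prefix of $L_j(t)$ of length at least $\ell(w)-3$.
2. Each component of $\lfloor p\rfloor$ lies between the corresponding components of the cells occupied by $j$ at times $t$ and $t+1$. In particular, $\lfloor p\rfloor\ge x_j(t)$.

*Proof:* By (5) and (7), $\|p-r_j(\sigma)\|\le2\rho(\sigma)\le1/4$.

Suppose that the words displayed at $t$ and $t+1$ are both empty. Then $r_j$ rests at the center of a cube or performs M3, so $D(p)$ is empty by Lemma 2.2. Each component of $r_j(\sigma)$ lies between those of the two centers, which gives the claim on $\lfloor p\rfloor$.

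Otherwise the occupied frame $(c,S)$ does not change. Let $u'$ be the longer of the two displayed words, or their common value, and let $u$ be $u'$ without its last bit. Then $r_j(\sigma)\in c+S[P_u,P_{u'}]$. The last bit of $u'$ was appended by M1 at a time no later than $t$. Since $\rho$ is nonincreasing, $2\rho(\sigma)\le2^{-3\ell(u)-7}$. Lemma 2.1 applies, and $\ell(u)\ge\ell(w)-1$.

Finally, by (11) and the initialization, every occupied cell is at least $x_j$ when it is adopted. It remains so because $x_j$ is nonincreasing. ∎

*Lemma 4:* Let Assumption 2 and (5) hold, and suppose that the desired frame of system $j$ is eventually equal to a fixed $(y,S)$. Then $r_j\to y$, $\dot r_j\to0$, and $\ddot r_j\to0$. Moreover, for every persistent edge $(i,j)$, each record of $L_j$ eventually enters $R_{ij}$.

*Proof:* After finitely many applications of M2 and M3, the occupied frame is $(y,S)$, and only M1 is used from then on. The log grows without bound by U2, and $\rho\to0$. Hence the length of the displayed word tends to infinity. Equations (8) and (12) give the three limits.

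A persistent edge is sampled infinitely often, and its emission times tend to infinity. By Lemma 3.1, system $i$ reads arbitrarily long prefixes of $L_j$. ∎

*Theorem 1:* Consider $n$ systems (1) with $m\ge2$ and Property 1, having the measurements of Sec. II-C. Suppose that Assumptions 1 and 2 hold and that (5) holds for all sufficiently large $t$. Then, for all initial states, the controller (6) with the reference of Sec. IV-C yields bounded $C^\infty$ torques, and there is $q^*\in h\mathbb Z^m$ such that

$$q_i(t)\to q^*\quad\text{and}\quad\dot q_i(t)\to0\quad\text{as }t\to\infty,\qquad i=1,\dots,n.$$

In addition:

1. If system $j$ never has a neighbor, then $q^*=h\lfloor q_j(0)/h\rfloor$.
2. If every sample is regular, then $\min_iq_i(0)-h\mathbf 1\le q^*\le\max_iq_i(0)$.

*Proof:* We take $h=1$.

*Step 1: The vectors $x_i$ settle.* Put $\underline x=\min_ix_i$. A regular sample of $j$ that is processed at time $t$ was emitted before $t$. By Lemma 3 and (10), its floor and the values of its records are at least $x_j(t-1)\ge\underline x(t-1)$. Thus $\underline x$ can change only when an irregular sample is processed.

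This happens finitely often. The nonincreasing integer vectors $x_i$ are therefore bounded below, and each is eventually equal to a constant $\bar x_i$. Put

$$x^*=\max_i\bar x_i .$$

The irregular samples spell only finitely many records. Hence there is $k_0\ge n$ such that, for every $k\ge k_0$:

- $x_i(2k)=\bar x_i$ for all $i$;
- $\mathcal G^k$ has a root, and all its edges are persistent;
- no irregular sample spells a record of level $k$.

*Step 2: Records of high level are correct.* For $k\ge k_0$, every record $(k,d,v)$ in $L_i$ satisfies

$$v=\max\{\bar x_j:\ \mathcal G^k\text{ has a path of length at most }d\text{ from }i\text{ to }j\}. \tag{13}$$

For $d=0$, this follows from U2. By the choice of $k_0$ and Lemma 3.1, every record of level $k$ in $R_{ij}$ belongs to $L_j$. So U3 gives the induction step from $d$ to $d+1$.

We divide the systems into two types.

- A system of *type A* never completes a level $k\ge k_0$. It completes only finitely many levels, so its desired frame is eventually constant.
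- A system of *type B* completes such a level. By (13) and U4, its target is at most $x^*$ from then on.

*Step 3: A root holds the value $x^*$.* Fix a coordinate $\nu$ and a persistent edge $(i,j)$. We claim that

$$\bar x_j^{(\nu)}<x^{*(\nu)}\quad\Longrightarrow\quad\bar x_i^{(\nu)}<x^{*(\nu)}. \tag{14}$$

If $j$ is of type A, Lemma 4 shows that $i$ reads the record $(k_0,0,\bar x_j)$. Then $\bar x_i\le\bar x_j$ by U1, and (14) holds.

Let $j$ be of type B, with $\bar x_j^{(\nu)}<x^{*(\nu)}$. We do not yet know that its target settles, so we use its cell instead of its log. From some time on, $x_j=\bar x_j$ and $y_j\le x^*$. By (11), every desired cell of $j$ then has $\nu$-th component less than $x^{*(\nu)}$.

An occupied frame whose cell lacks this property is never desired again, so M2 and M3 replace it in finitely many steps. All frames adopted afterwards have the property. By Lemma 3.2, every regular sample $p$ of $j$ with a sufficiently late emission time satisfies $\lfloor p\rfloor^{(\nu)}<x^{*(\nu)}$. System $i$ takes such a sample, and U1 proves (14).

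Now let $k\ge k_0$, and let $j$ be a root of $\mathcal G^k$. Every vertex has a path of persistent edges to $j$. If $\bar x_j^{(\nu)}<x^{*(\nu)}$, then (14) gives $\bar x_i^{(\nu)}<x^{*(\nu)}$ for all $i$, contrary to the definition of $x^*$. Since $\nu$ was arbitrary, $\bar x_j=x^*$.

*Step 4: All targets become $x^*$.* For $k\ge k_0\ge n$, every vertex reaches a root of $\mathcal G^k$ within $k$ steps. By (13) and Step 3, every record $(k,k,v)$ with $k\ge k_0$ in any log has $v=x^*$. Thus each system of type B eventually has the constant target $x^*$.

The desired frames of all systems, of either type, are therefore eventually constant. By Lemma 4, every record is delivered along every persistent edge, and in particular along every edge of $\mathcal G^{k_0}$.

Each system writes a record $(k_0,0,\cdot)$. If all systems write a record $(k_0,d,\cdot)$ with $d<k_0$, then delivery and U3 force all of them to write a record $(k_0,d+1,\cdot)$. Hence every system completes level $k_0$ and is of type B.

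It follows that $y_i=x^*$ for all $i$ and all large times. Lemma 4 gives $r_i\to x^*$, $\dot r_i\to0$, and $\ddot r_i\to0$. By Lemma 1, $q_i\to q^*:=x^*$, $\dot q_i\to0$, and the smooth torque $\tau_i$ is bounded.

*Step 5: Location of the limit.* If $j$ never has a neighbor, it has no path to another vertex and must be the root of $\mathcal G^{k_0}$. Its vector $x_j$ never changes, so $x^*=\lfloor q_j(0)\rfloor$ by Step 3.

We always have $x^*\le\max_i\lfloor q_i(0)\rfloor$. If every sample is regular, then $\underline x$ is constant by Step 1, and $x^*\ge\min_i\lfloor q_i(0)\rfloor$. ∎

*Remark 2:* Assertions 1 and 2 distinguish the controller from the trivial one that drives every system to a preassigned point. With exact measurements, assertion 2 applies whenever no position from before the end of the start-up interval $[0,1)$ is received. Consensus itself and assertion 1 do not need this condition.

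*Remark 3:* For $m=1$, let each controller simulate an additional double integrator and transmit its position together with $q_i$, subject to the same delay. The augmented system has the form (1) with $m=2$, so Theorem 1 applies. We do not know whether this auxiliary scalar can be avoided.

## V. Limitations of Arbitrary Controllers

In Theorem 1, errors may vanish arbitrarily slowly, but their rate must be fixed through $\rho$ in advance. Also, a leader steers the network only to lattice points. We show that restrictions of both kinds are necessary.

Let $n=3$ and $m\ge1$, and allow arbitrary, possibly different, *deterministic causal* controllers. This means that $q_i$ is continuous and that $q_i(t)$ is determined by the initial state of system $i$ and by its neighbor sets and measurements (2) on $[0,t)$.

The controllers *tolerate* a class of errors if the three positions converge to a common limit for all initial states, all fixed graphs containing a directed spanning tree, all delays satisfying Assumption 2, and all errors in the class. Let $\mathcal B$ be the set of limits of $q_3$, over all its initial states, when system 3 has no neighbor.

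*Theorem 2:* For three systems with deterministic causal controllers, the following hold.

1. If all bounded errors tending to zero are tolerated, then $\mathcal B$ is a single point.
2. If, for some positive function $\rho$, all bounded errors with $\|\delta_{ij}(t)\|\le\rho(t-T_{ij}(t))$ for large $t$ are tolerated, then $\mathcal B$ is nowhere dense.

*Proof:* Fix the initial states of systems 1 and 2. We first establish a steering property.

Suppose that system 1, with $\mathcal N_1=\{2\}$, has received a bounded signal $p$ on $[0,t')$. Given $\beta\in\mathcal B$ and $\eta>0$, we claim that $p$ can be continued on $[t',\infty)$, within distance $\eta$ of $\beta$, so that $q_1\to\beta$.

To see this, consider the undelayed chain $\mathcal N_1=\{2\}$, $\mathcal N_2=\{3\}$, $\mathcal N_3=\emptyset$. Start system 3 so that its limit is $\beta$, and let $\delta_{23}=0$. The resulting trajectory $\tilde q_2$ tends to $\beta$ and does not depend on what system 1 receives. Continue $p$ by the constant $\beta$ until $\tilde q_2$ stays within $\eta$ of $\beta$, and by $\tilde q_2$ afterwards. The error $p-\tilde q_2$ is bounded and eventually zero, so it is tolerated in both cases. Hence $q_1\to\beta$. The same argument applies with systems 1 and 2 interchanged.

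Suppose now that the conclusion fails. Choose open balls $U_1,U_2$ with disjoint closures. In case 1, center them at two points of $\mathcal B$. In case 2, take them inside the closure of $\mathcal B$. Read their indices modulo 2.

Use the graph $\mathcal N_1=\{2\}$, $\mathcal N_2=\{1\}$, $\mathcal N_3=\{1\}$, with no delay or error on the edge $(3,1)$. Put $t_0=0$, and choose $\beta_i^0\in\mathcal B\cap U_i$ for $i=1,2$. Once $t_k$ is defined, let $\eta_k=2^{-k}$ in case 1 and $\eta_k=\min\{2^{-k},\rho(t_k)/2\}$ in case 2.

Given $t_k$ and $\beta_i^k\in\mathcal B\cap U_{i+k}$, continue the signal received by system $i$ according to the steering property, with $\beta_i^k$ and $\eta_k$. Stop at a time $t_{k+1}\ge t_k+1$ at which

$$q_i(t_{k+1})\in U_{i+k},\qquad\|q_i(t_{k+1})-\beta_i^k\|\le2^{-k},\qquad i=1,2.$$

In case 1, put $\beta_i^{k+1}=\beta_{3-i}^k$. In case 2, use density to choose $\beta_i^{k+1}\in\mathcal B\cap U_{i+k+1}$ within $\eta_{k+1}$ of $q_{3-i}(t_{k+1})$.

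The signals so constructed are measurements (2) with the delays (3), which satisfy Assumption 2. Their errors are bounded. For $k\ge1$, the error on $[t_k,t_{k+1})$ has norm at most

$$\eta_k+\|\beta_i^k-q_{3-i}(t_k)\|.$$

This is at most $3\cdot2^{-k}$ in case 1 and at most $2\eta_k\le\rho(t_k)$ in case 2. The errors thus belong to the tolerated class. However, $q_1(t_k)$ alternates between $U_1$ and $U_2$ for $k\ge1$, which contradicts convergence. ∎

*Remark 4:* The controller of Theorem 1 satisfies the hypothesis of Theorem 2.2, with $\mathcal B=h\mathbb Z^m$. Its resolution can be made arbitrarily fine. No deterministic causal controller with such an error tolerance can reproduce every initial position of a leader exactly.

## VI. Conclusion

We have shown that smooth Lagrangian systems with at least two degrees of freedom can reach consensus from delayed positions, under the usual joint spanning-tree condition, as soon as the emission times tend to infinity. No bound, growth condition, or regularity of the delays is needed, and the torques are bounded and infinitely differentiable. The controller relies on a common clock and frame, distinguishable neighbors, and growing memory and gain. For nontrivial deterministic controllers, tolerance of all vanishing measurement errors is impossible, and tolerance at a prescribed rate forces a nowhere dense set of leader values. The case of one degree of freedom without an auxiliary signal remains open.

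## References

[1] H. Wang, W. Ren, and C. C. Cheah, "A differential-cascaded paradigm for control of nonlinear systems," arXiv preprint, Dec. 2020.

[2] L. Moreau, "Stability of continuous-time distributed consensus algorithms," arXiv:math/0409010, 2004.

[3] U. Münz, A. Papachristodoulou, and F. Allgöwer, "Consensus in multi-agent systems with coupling delays and switching topology," *IEEE Trans. Autom. Control*, vol. 56, no. 12, 2011.

[4] A. V. Proskurnikov and G. C. Calafiore, "Delay robustness of consensus algorithms: Continuous-time theory," *IEEE Trans. Autom. Control*, vol. 68, no. 9, pp. 5301–5316, 2023.

[5] C. Cicolani, E. Continelli, and C. Pignotti, "Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs," arXiv:2608.27263, 2026.

[6] A. Abdessameud, I. G. Polushin, and A. Tayebi, "Synchronization of Lagrangian systems with irregular communication delays," *IEEE Trans. Autom. Control*, vol. 59, no. 1, 2014.

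[7] H. Wang, "Towards manipulability of interactive Lagrangian systems," *Automatica*, vol. 119, 2020.

[8] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice-Hall, 1989.

[9] X. Liu, W. Lu, and T. Chen, "Consensus of multi-agent systems with unbounded time-varying delays," *IEEE Trans. Autom. Control*, vol. 55, no. 10, 2010.

[10] B. Charron-Bost and S. Moran, "MinMax algorithms for stabilizing consensus," arXiv:1906.09073, 2019.

[11] B. Awerbuch, "Complexity of network synchronization," *J. ACM*, vol. 32, no. 4, 1985.

[12] Y. Dieudonné, S. Dolev, F. Petit, and M. Segal, "Deaf, dumb, and chatting robots," arXiv:0902.3549, 2009.

[13] Z. Bouzid, S. Dolev, M. Potop-Butucaru, and S. Tixeuil, "RoboCast: Asynchronous communication in robot networks," arXiv:1006.5877, 2010.

[14] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, vol. 7, 2002.

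[15] J. G. Lee and S. Trenn, "Asymptotic tracking via funnel control," in *Proc. IEEE Conf. Decision and Control*, 2019.

[16] T. Berger, A. Ilchmann, and E. P. Ryan, "Funnel control of nonlinear systems," arXiv:2007.10123, 2020.
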